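\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{mythm}{Theorem}[section]
\newtheorem{mypro}{Proposition}[section]
\newtheorem{mylem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{mydef}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Inf}{\mathcal{I}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Ran}{Im}

\title{\bf The Value of a Finite Amount of Inside Information\\ when the Diffusion Is Controlled}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad
We ask how much a controller can gain from static inside information $Y$ whose mutual information with the driving Brownian motion is at most $N$, when the control enters the diffusion coefficient. Both $Y$ and the control are optimized. For the \textit{linear-quadratic} (LQ) problem with constant coefficients and positive definite running weights, we find the order of the optimal cost in every dimension. If a nonzero initial state first appears at step $\kappa$ of the Kalman recursion for the diffusion matrices, the cost is of exact order $N^{-1/(2^\kappa-1)}$. If it never appears, the cost stays bounded away from zero. For smooth nonlinear systems with a compact control set, the same exponents govern the least time needed to reach a small target, inside a neighbourhood of any point near which a flag of Lie-bracket distributions has constant ranks. The lower bounds hold for every such $Y$. The upper bounds are attained by revealing signs of Haar coefficients of the noise on $\kappa$ time scales, each the square of the one before. For the scalar LQ problem we also find the asymptotic constant.

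\vspace{2mm}
\noindent{\bf Keywords:}\quad Inside information, value of information, controlled diffusion coefficient, linear-quadratic control, Kalman rank condition, Lie brackets

\vspace{2mm}
\noindent{\bf Mathematics Subject Classification:}\quad 93E20, 60H10, 93B05, 94A17

\section{Introduction}

A controller is an insider if she knows, from the initial time, a random variable $Y$ that depends on the future of the noise. The basic question about her is what $Y$ is worth. For logarithmic utility in a complete market the answer is classical. Pikovsky and Karatzas \cite{PK} computed it in examples by enlargement of filtration. Amendinger et al.\ \cite{AIS} and Ankirchner et al.\ \cite{ADI} identified the additional utility with the mutual information between $Y$ and the noise.

For other control problems, most of the literature takes $Y$ as given and looks for the optimal control. Biagini and \O ksendal \cite{BO} describe the dynamics by the forward integral of Russo and Vallois \cite{RV}. Draouil and \O ksendal \cite{DO} obtain maximum principles from the Donsker delta function of $Y$. Ye and Shi \cite{YS} apply this method to the scalar LQ problem with state equation
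\begin{equation}\label{intro}
d^-X=(AX+Bu)\,dt+(CX+Du)\,d^-W
\end{equation}
and Gaussian $Y$, and observe numerically that the information lowers the cost. Their study leaves open how low the cost can go, which $Y$ is best, and how the answer depends on the system.

At the other extreme, Davis and Burstein \cite{DB} allow a controller of the drift to know the whole noise path. Diehl et al.\ \cite{DFG} point out that this problem degenerates if the diffusion coefficient depends strongly enough on the control, since the state can then be moved almost instantly. Allan and Cohen \cite{AC} remove the degeneracy by charging for the roughness of the control.

Information constraints have also been studied directly. Kostina and Hassibi \cite{KH} bound the LQ cost in terms of the rate of information about the present state. Martins et al.\ \cite{MDD} prove a Bode inequality for a preview of the disturbance sent over a channel of finite capacity. Ranade and Sahai \cite{RS} evaluate side information about a random actuator gain in scalar discrete-time systems. Gu and Zhang \cite{GZ} treat information itself as a control variable. To our knowledge, the best use of a given amount of inside information has not been determined for \eqref{intro} or its nonlinear versions.

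This paper determines it up to constant factors. Let $V(N)$ be the least LQ cost over all $Y$ with mutual information at most $N$ and all controls that use $Y$. For \eqref{intro} in $\R^n$, with constant coefficients, positive definite running weights and $X(0)=x_0\neq0$, we prove that
\begin{equation}\label{law}
V(N)\asymp N^{-1/(2^\kappa-1)},\qquad
\kappa=\min\big\{j:\ x_0\in\Ran\,[D,CD,\dots,C^{j-1}D]\big\}.
\end{equation}
If there is no such $j$, then $\inf_NV(N)>0$. The drift matrices play no role in the exponent. The result holds for any number of noises (Theorem \ref{lq}), and in the scalar case we find the constant (Theorem \ref{scalar}). We first prove the same law for the minimum time problem of a smooth nonlinear system (Theorem \ref{main}). There the Kalman subspaces are replaced by a flag of Lie-bracket distributions, and the lower bound is local and needs constant ranks. Under that assumption, the theorem says which points can be reached almost instantly, as in \cite{DFG}, and how much information this takes.

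The exponents arise as follows. Knowing one sign of the noise on each time interval of length $h$ turns a bounded control in the diffusion into a drift of size $h^{-1/2}$. This drift moves the state a unit distance in time $h^{1/2}$. The coordinate so moved then serves as a control in the diffusion of the next coordinate, but only on the time scale $h^{1/2}$. After $\kappa$ rounds the time is $\tau=h^{1/2^\kappa}$, and $\tau/h=\tau^{-(2^\kappa-1)}$ signs have been used. We show that this scheme works and that no other information does better.

Some of our tools are borrowed. Gaining directions by fast oscillations is classical in geometric control; see Liu \cite{Liu} and Agrachev and Sarychev \cite{AS}. Our change of variables is an iterated Goh transformation \cite{Goh}. Both bounds use the dyadic refinement of Riemann sums familiar from Young integration and the sewing lemma \cite{Young,Gub}. Brownian paths just fail Young's condition, and the bound on information supplies the missing cut-off at small scales.

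Section 2 formulates the nonlinear problem and states its solution. Section 3 proves the lower bound, and Section 4 constructs the information and the control. Section 5 treats the LQ case, Section 6 gives examples, and Section 7 concludes. The error estimate for the construction is proved in the Appendix.

\section{Preliminaries and problem statement}

Fix $0<T<T_0$. Let $W=(W^1,\dots,W^d)$ be a Brownian motion on $[0,T_0]$ with augmented filtration $\{\mathcal F_t\}$, on a complete probability space that may carry further randomness. The norm of $L^p(\Omega)$ is $\|\cdot\|_p$. We write $a\lesssim b$ if $a\le cb$ with $c$ independent of the information, the control and the time scales, and $a\asymp b$ if $a\lesssim b\lesssim a$. The flow of a vector field $g$ is $e^{\theta g}$. The pull-back of a vector field $F$ by a diffeomorphism $\Psi$ is $\Psi^*F=(D\Psi)^{-1}F\circ\Psi$, and $[g,F]=\partial_\theta(e^{\theta g})^*F|_{\theta=0}$ is the Lie bracket.

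\subsection{Preliminaries}

\begin{mydef}
An \textit{inside information} is a random variable $Y$ with values in a Polish space. Its \textit{amount} $\Inf(Y)$ is the relative entropy, in natural logarithms, of the law of $(Y,W|_{[0,T]})$ with respect to the product of its marginals. The insider's filtration $\mathbb H$ is the usual augmentation of $\{\mathcal F_t\vee\sigma(Y)\}$.
\end{mydef}

\begin{mylem}\label{drift}
(i) If $\Inf(Y)<\infty$, there is an $\mathbb H$-progressive process $\rho$ such that $\widetilde W=W-\int_0^\cdot\rho\,ds$ is an $\mathbb H$-Brownian motion on $[0,T]$ and
\begin{equation}\label{energy}
\E\int_0^T|\rho|^2dt=2\,\Inf(Y).
\end{equation}
The density process of the joint law with respect to the product law is, almost surely, $\exp\big(\int_0^t\rho\cdot d\widetilde W+\frac12\int_0^t|\rho|^2ds\big)$.

(ii) If $Y$ is uniform on $\{-1,1\}^N$, $N\geq1$, then $\Inf(Y)\le N$ and $\|\int_0^T|\rho|^2dt\|_p\lesssim N$ for every $p<\infty$.
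\end{mylem}

\begin{proof}
Under the product law, $W$ is a Brownian motion in the enlarged filtration. So (i) is F\"ollmer's finite-entropy form of Girsanov's theorem \cite{Fol,Leo}; see also \cite{ADI}. In (ii) the density process is at most $2^N$. This gives $\Inf(Y)\le N\log2$ and $\int_0^t|\rho|^2ds\le2N+2|\int_0^t\rho\cdot d\widetilde W|$. Localization and the Burkholder--Davis--Gundy (BDG) inequality finish the proof.
\end{proof}

When $\Inf(Y)<\infty$, the forward integral of an $\mathbb H$-progressive process with square integrable paths is its It\^o integral with respect to the $\mathbb H$-semimartingale $W$; see \cite{RV}. We therefore write $dW$ for $d^-W$, and all state processes are $\mathbb H$-adapted.

\subsection{Problem statement}

Consider the system in $\R^n$
\begin{equation}\label{state}
dX(t)=b(X(t),u(t))\,dt+\sum_{k=1}^d\sigma_k(X(t),u(t))\,dW^k(t),\qquad X(0)=x_0,
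\end{equation}
where the control $u$ is $\mathbb H$-progressive with values in $U\subset\R^m$.

\medskip
\textbf{(H1)} $U$ is nonempty and compact. The maps $b,\sigma_k$ are smooth and vanish for large $|x|$.
\medskip

Fix a bounded open set $\mathcal O\ni x_0$, a nonempty open target $\Gamma$ with $\overline\Gamma\subset\mathcal O$, and $\gamma\in(0,1)$. The state is followed only until it leaves $\mathcal O$, so the vanishing condition in (H1) is no restriction.

\medskip
\noindent\textbf{Minimum time problem with information $N$}\quad{\it Find the infimum $\mathcal T(N)$ of all $\tau\in(0,T]$ for which there are $Y$ with $\Inf(Y)\le N$ and a control $u$ such that
\[
\Pp\big(X\text{ enters }\Gamma\text{ by time }\tau\text{, before leaving }\mathcal O\big)\ge\gamma .
\]}

Here $\inf\emptyset=\infty$. Fix $u_0\in U$, put $\sigma_k^0=\sigma_k(\cdot,u_0)$, and define families of vector fields by
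\[
\mathcal G_1=\{\sigma_k(\cdot,v)-\sigma_k^0:\ v\in U,\ k\le d\},\qquad
\mathcal G_{j+1}=\mathcal G_j\cup\{[g,\sigma_k^0]:\ g\in\mathcal G_j,\ k\le d\}.
\]
Let $\mathcal D_j$ be the distribution spanned by the Lie algebra generated by $\mathcal G_j$. Let $\mathcal L_j$ be the set of points joined to $x_0$, inside $\mathcal O$, by finitely many integral curves of fields in $\pm\mathcal G_j$. Put $\mathcal D_0=0$ and $\mathcal L_0=\{x_0\}$. The lower bounds need one more assumption.

\medskip
\textbf{(H2)} There is a smooth chart near $\overline{\mathcal O}$ in which $\mathcal O$ is a cube and each $\mathcal D_j$, $j\le n$, is spanned by the first $n_j$ coordinate fields, for some integers $n_j$.
\medskip

The ranks of $\mathcal D_1,\dots,\mathcal D_n$ are locally constant on an open dense set. By the Frobenius theorem, each $x_0$ in this set has arbitrarily small neighbourhoods satisfying (H2). Under (H2), the Chow--Rashevskii theorem shows that $\mathcal L_j$ is the $n_j$-dimensional coordinate slice of the cube through $x_0$. For both theorems, see \cite{ASa}.

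\begin{mythm}\label{main}
Let (H1) hold and $\kappa\ge1$.

(i) If $\Gamma\cap\mathcal L_\kappa\ne\emptyset$, then $\mathcal T(N)\lesssim N^{-1/(2^\kappa-1)}$ for large $N$. This is achieved by at most $N$ independent fair signs $Y$ and a control that is a function of $(t,Y)$ alone.

(ii) If (H2) holds and $\overline\Gamma\cap\mathcal L_{\kappa-1}=\emptyset$, then $\mathcal T(N)\gtrsim N^{-1/(2^\kappa-1)}$ for $N\ge1$.

(iii) If (H2) holds and $\overline\Gamma\cap\mathcal L_n=\emptyset$, then $\inf_N\mathcal T(N)>0$.

In particular, under (H2), $\mathcal T(N)\asymp N^{-1/(2^\kappa-1)}$ as $N\to\infty$ for every sufficiently small ball $\Gamma$ about a point of $\mathcal L_\kappa\setminus\mathcal L_{\kappa-1}$.
\end{mythm}

\begin{Remark}
The signs in (i) are $\mathcal F_T$-measurable. Code them as an integer and add a uniform variable on $(0,1)$ made from $W(T_0)-W(T)$. The result is a real $\mathcal F_{T_0}$-measurable variable that determines the signs, has the same amount of information, and has a conditional density given $\mathcal F_T$. So our bounds are unchanged if only variables of this kind are allowed, as in \cite{DO,YS}.
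\end{Remark}

\section{A lower bound for arbitrary inside information}

Split $x=(x^1,\dots,x^\kappa)$ into blocks, some of which may be empty. The next result limits the speed of the last block when the diffusion of each block, apart from the first, depends only on the preceding block and the later ones.

\begin{mypro}\label{speed}
Let $\Inf(Y)\le N$, let $0<\tau\le1\wedge T$, and let $\zeta\le\tau$ be an $\mathbb H$-stopping time. Let
\[
X(t)=x_0+\int_0^{t\wedge\zeta}\beta\,ds+\int_0^{t\wedge\zeta}\alpha\,dW,\qquad
\E\int_0^\zeta(|\alpha|^2+|\beta|^2)\,dt\le K\tau,
\]
with $\alpha,\beta$ $\mathbb H$-progressive. Assume that $\alpha^j=\sigma^j(X^{j-1},\dots,X^\kappa)$ on $[0,\zeta)$ for $2\le j\le\kappa$, where the $\sigma^j$ are Lipschitz.

(i) With a constant depending only on $K$, $\kappa$, $x_0$, the dimensions and the $\sigma^j$,
\begin{equation}\label{speedbound}
\E\big[1\wedge|X^\kappa(\tau)-x_0^\kappa|\big]\lesssim\tau^{1/4}+\big(N\tau^{2^\kappa-1}\big)^{1/2^\kappa}.
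\end{equation}

(ii) Suppose that $\alpha^\kappa=\sigma^\kappa(X^\kappa)$, where $\sigma^\kappa$ is smooth with bounded derivatives of all positive orders. Then the left side of \eqref{speedbound} tends to zero as $\tau\to0$, uniformly in $N,Y,\zeta,\alpha,\beta$.
\end{mypro}

\begin{proof}
\textit{Step 1: Notation.} Put
\[
\lambda=\max\big\{(N/\tau)^{1/2^\kappa},\ \tau^{-3/4}\big\},\qquad\lambda_j=\lambda^{2^{\kappa-j}},\quad0\le j\le\kappa .
\]
Then $N\le\tau\lambda_0$, $\lambda_{j+1}=\lambda_j^{1/2}$ and $\tau^{-1/2}\le\lambda^{2/3}$. We must bound the left side of \eqref{speedbound} by a multiple of $\tau\lambda$.

By \eqref{energy} and the BDG and Cauchy--Schwarz inequalities, $\E\sup_t|X(t)-x_0|\lesssim\sqrt\tau(1+\sqrt N)\lesssim\tau\lambda_1$. So $|X-x_0|$ reaches $\lambda_0$ with probability $\lesssim\tau$. By decreasing $\zeta$, we may assume that $|X-x_0|\le\lambda_0$.

Set $\alpha=\beta=0$ outside $[0,\zeta)$. Extend $X$ and $W$ from $[0,\tau]$ to $\R$ by their end values. For a process $f$ on $\R$, write
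\[
[f]_p=\Big(\frac1\tau\,\E\int_\R|f(t)|^pdt\Big)^{1/p},\qquad\Delta_hf(t)=f(t+h)-f(t).
\]
These norms are translation invariant. For $h\le2\tau$, all increments below vanish outside $[-2\tau,\tau]$. In particular $[\Delta_hW]_p\lesssim\sqrt h$ for each $p$. Put $X^{\ge j}=(X^j,\dots,X^\kappa)$. We prove by induction on $j=1,\dots,\kappa$ that
\begin{equation}\label{induction}
[\Delta_hX^{\ge j}]_1\lesssim\sqrt h+\lambda_jh,\qquad0<h\le2\tau .
\end{equation}
This gives (i): take $j=\kappa$ and $h=2\tau$, and note that $\Delta_{2\tau}X(t)=X(\tau)-x_0$ for $t\in[-\tau,0]$.

For $j=1$, use $dX=(\beta+\alpha\rho)\,dt+\alpha\,d\widetilde W$. By the It\^o isometry, the martingale part contributes at most $\sqrt{3Kh}$. The drift contributes at most $h[\beta+\alpha\rho]_1\lesssim h(1+\sqrt{N/\tau})\lesssim\lambda_1h$.

\textit{Step 2: Regularity of the next integrand.} Assume \eqref{induction} for some $j<\kappa$, and put $a=\alpha^{\ge j+1}$. On $[0,\zeta)$, $a$ is a Lipschitz function of $X^{\ge j}$. The set of $t$ for which exactly one of $t,t+s$ lies in $[0,\zeta)$ has measure at most $2s$. By the Cauchy--Schwarz inequality, it contributes $\lesssim\sqrt{s/\tau}$ to $[\Delta_sa]_1$. Also $[\Delta_sa]_1\lesssim[\Delta_sa]_2\lesssim1$. Hence
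\begin{equation}\label{modulus}
[\Delta_sa]_1\lesssim\omega(s):=\min\{1,\lambda_js\}+\sqrt{s/\tau},\qquad0<s\le2\tau .
\end{equation}
Let $\eta=2^{-\kappa}/15$. H\"older's inequality gives
\begin{equation}\label{product}
\big[\Delta_sa\;\Delta_sW(\cdot+s)\big]_1\le[\Delta_sa]_1^{1-\eta}\,[\Delta_sa]_2^{\eta}\,[\Delta_sW]_{2/\eta}\lesssim\sqrt s\,\omega(s)^{1-\eta}.
\end{equation}

\textit{Step 3: Dyadic refinement.} For $h\le1/\lambda_0$ we have $\lambda_1h\le\sqrt h$, so \eqref{induction} for $j+1$ follows from the case $j=1$. Let $h>1/\lambda_0$. Put $s_\ell=2^{-\ell}h$, and choose $\ell_*$ with $\frac12\lambda_0^{-10}<s_{\ell_*}\le\lambda_0^{-10}$. Consider the Riemann sums
\[
S_\ell(t)=\sum_{i=0}^{2^\ell-1}a(t+is_\ell)\,\Delta_{s_\ell}W(t+is_\ell).
\]
First, $[S_0]_1\le[a]_2[\Delta_hW]_2\lesssim\sqrt h$. Next,
\[
S_\ell(t)-S_{\ell-1}(t)=\sum_{i=0}^{2^{\ell-1}-1}\Delta_{s_\ell}a(t+2is_\ell)\,\Delta_{s_\ell}W(t+(2i+1)s_\ell).
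\]
By \eqref{product},
\begin{align*}
[S_{\ell_*}-S_0]_1
&\lesssim h\sum_{\ell=1}^{\ell_*}s_\ell^{-1/2}\min\{1,\lambda_js_\ell\}^{1-\eta}+h\tau^{-1/2}\sum_{\ell=1}^{\ell_*}s_\ell^{-\eta/2}\\
&\lesssim h\lambda_j^{1/2}+h\lambda^{2/3}\lambda_0^{5\eta}\lesssim\lambda_{j+1}h .
\end{align*}
Here the terms of the first sum decay geometrically on both sides of $s_\ell=1/\lambda_j$, and $\lambda_0^{5\eta}=\lambda^{1/3}$.

The remainder $\mathcal E(t)=\int_t^{t+h}a\,dW-S_{\ell_*}(t)$ is the integral of $a(r)-a(\underline r)$ against $d\widetilde W+\rho\,dr$, where $\underline r$ is the last point of $t+s_{\ell_*}\mathbb Z$ not exceeding $r$. The It\^o isometry, the Cauchy--Schwarz inequality and \eqref{energy} give
\[
[\mathcal E]_1\lesssim(1+\sqrt N)\,\sqrt h\,\sup_{s\le s_{\ell_*}}[\Delta_sa]_2 .
\]
Since $|a|\lesssim\lambda_0$, \eqref{modulus} yields $[\Delta_sa]_2^2\lesssim\lambda_0\,\omega(s)\lesssim\lambda_0^{-3}$ for these $s$. As $N\le\lambda_0$, we get $[\mathcal E]_1\lesssim\sqrt h$. The drift $\beta$ contributes $\lesssim h$. This proves \eqref{induction} for $j+1$, and hence (i).

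\textit{Step 4: Proof of (ii).} Let $\phi_t$ be the stochastic flow of diffeomorphisms of $d\phi=\sigma^\kappa(\phi)\,dW$; see \cite{Kun}. The It\^o--Ventzell formula holds under the product law of $(Y,W)$, and so under the joint law, which is absolutely continuous. It gives $X^\kappa(t)=\phi_t(z(t))$ for $t\le\zeta$, where $\dot z=D\phi_t(z)^{-1}\beta^\kappa$ and $z(0)=x_0^\kappa$. The random variable
\[
\epsilon_\tau=\sup\big\{|\phi_t(x)-x|+|D\phi_t(x)^{-1}-\mathrm{Id}|:\ t\le\tau,\ |x-x_0^\kappa|\le1\big\}
\]
depends only on $W$ and tends to zero almost surely. If $\epsilon_\tau\le1$ and $\int_0^\zeta|\beta|\,dt<\sqrt\tau/2$, then $|z-x_0^\kappa|<\sqrt\tau$ on $[0,\zeta]$. So the left side of \eqref{speedbound} is at most $\E[1\wedge\epsilon_\tau]+\sqrt\tau+2\sqrt{K\tau}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main} (ii) and (iii)]
The Jacobi identity gives $[\mathcal D_j,\sigma_k^0]\subset\mathcal D_{j+1}$. Hence the flag is constant from the first $j$ with $\mathcal D_j=\mathcal D_{j+1}$, and $[\mathcal D_n,\sigma_k^0]\subset\mathcal D_n$.

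Pass to the chart of (H2). By It\^o's formula, the $\sigma_k$ transform as vector fields and the drift stays bounded. For $j<\kappa$, let $x^j$ consist of the coordinates with indices in $(n_{j-1},n_j]$. Let $x^\kappa$ consist of all the others. Since $\sigma_k(\cdot,v)-\sigma_k^0\in\mathcal D_1$, only the first block of $\sigma_k$ depends on the control. If $\partial_i\in\mathcal D_{j-2}$, then $\partial_i\sigma_k^0\in\mathcal D_{j-1}$. So for $j\ge2$ the $j$th block of $\sigma_k$ depends only on $x^{j-1},\dots,x^\kappa$ in the cube. Extend it to a smooth compactly supported function of these variables.

Suppose that $\tau\le1$ is feasible. Let $\zeta$ be the minimum of $\tau$ and the hitting time of $\overline\Gamma\cup\partial\mathcal O$. In case (ii) there is $r\in(0,1]$ with $|x^\kappa-x_0^\kappa|\ge r$ on $\overline\Gamma$. The left side of \eqref{speedbound} is then at least $\gamma r$. Hence $\tau\gtrsim1$ or $N\tau^{2^\kappa-1}\gtrsim1$, which proves (ii).

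For (iii), take $\kappa=n+1$. The last block of $\sigma_k$ now depends only on $x^\kappa$. Proposition \ref{speed} (ii) gives $\tau\gtrsim1$.
\end{proof}

\section{Construction of the information and the control}

We first follow a single field of $\mathcal G_\kappa$. Fix $v\in U$, indices $k_0,\dots,k_{\kappa-1}\le d$, and $\delta\in(0,\frac12]$. We use three $1$-periodic functions:
\begin{itemize}
\item the square wave $\psi$, equal to $1$ on $[0,\frac12)$ and $-1$ on $[\frac12,1)$;
\item the triangular wave $\chi$, with $\chi(r)=r$ on $[-\frac14,\frac14]$ and $\chi(r+\frac12)=-\chi(r)$;
\item the pulse $\nu$, equal to $v$ on $[0,\delta)$ and $u_0$ on $[\delta,1)$.
\end{itemize}
Starting from $F^0_k(r)=\sigma_k(\cdot,\nu(r))$, define vector fields recursively by
\begin{equation}\label{fields}
\bar F^j_k=\int_0^1F^j_k(r)\,dr,\qquad
g_{j+1}=\sqrt{\tfrac2\pi}\int_0^1\psi(r)F^j_{k_j}(r)\,dr,\qquad
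F^{j+1}_k(r)=\big(e^{\chi(r)g_{j+1}}\big)^*\bar F^j_k .
\end{equation}
They are smooth and supported in one fixed ball.

\begin{mylem}\label{bracket}
Let $c_\kappa=8^{1-\kappa}(2/\pi)^{\kappa/2}$. As $\delta\to0$, uniformly together with derivatives of any fixed order, $g_j=O(\delta)$ for $1\le j\le\kappa$, and $g_\kappa=c_\kappa\delta g+O(\delta^2)$, where
\begin{equation}\label{generator}
g=\big[\cdots\big[\sigma_{k_0}(\cdot,v)-\sigma_{k_0}^0,\ \sigma^0_{k_1}\big],\dots,\sigma^0_{k_{\kappa-1}}\big].
\end{equation}
\end{mylem}

\begin{proof}
We have $g_1=\sqrt{2/\pi}\,\delta(\sigma_{k_0}(\cdot,v)-\sigma^0_{k_0})$ and $\bar F^0_k=\sigma_k^0+O(\delta)$. If $g_j=O(\delta)$ and $\bar F_k^{j-1}=\sigma_k^0+O(\delta)$, then $F^j_k(r)=\bar F_k^{j-1}+\chi(r)[g_j,\sigma_k^0]+O(\delta^2)$. Since $\int_0^1\psi=0$ and $\int_0^1\psi\chi=\frac18$, we obtain $\bar F^j_k=\sigma_k^0+O(\delta)$ and $g_{j+1}=\frac18\sqrt{2/\pi}\,[g_j,\sigma^0_{k_j}]+O(\delta^2)$.
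\end{proof}

\textit{The information.} Fix an integer $L\ge1$ and a sign $\varepsilon$. Let $M\ge4$ be a power of $2$, and work on an interval $[t_0,t_1]\subset[0,T]$ with $t_0\in M^{-1}\mathbb Z$ and $t_1=t_0+L/M$. Put
\[
h_j=M^{-2^{\kappa-j}},\quad0\le j\le\kappa,\qquad\text{so that}\quad h_\kappa=1/M,\quad h_j=h_{j+1}^2 .
\]
Let $\mathcal P_j$ be the partition of $[t_0,t_1)$ into intervals of length $h_j$. The Haar coefficients
\begin{equation}\label{haar}
\xi_I=h_j^{-1/2}\int_I\psi(t/h_j)\,dW^{k_j}(t),\qquad I\in\mathcal P_j,\quad0\le j<\kappa,
\end{equation}
are independent standard normal variables. The insider is told their signs. There are at most $2LM^{2^\kappa-1}$ of them.

\textit{The control.} Put $\theta_\kappa(t)=\varepsilon M(t-t_0)$ and proceed downwards in $j=\kappa-1,\dots,0$. Suppose that on each $I\in\mathcal P_j$ the slope of $\theta_{j+1}$ is a constant $\varepsilon_I/h_{j+1}$, with $\varepsilon_I=\pm1$. For $t\in I$ define
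\begin{equation}\label{control}
r_j(t)=\begin{cases}t/h_j,&\sgn\xi_I=\varepsilon_I,\\ t/h_j+\frac12,&\sgn\xi_I=-\varepsilon_I,\end{cases}
\qquad\theta_j=\chi(r_j)\ \text{ if }j\ge1,\qquad u=\nu(r_0).
\end{equation}
For $1\le j<\kappa$, the function $\theta_j$ vanishes at the ends of each $I\in\mathcal P_j$, so it is continuous. Its slope is $\pm1/h_j$. This slope is constant on each interval of $\mathcal P_{j-1}$, because $4$ divides $h_j/h_{j-1}$. Thus the recursion is well defined. Finally put
\[
\Psi_j(t)=e^{\theta_j(t)g_j}\circ\cdots\circ e^{\theta_\kappa(t)g_\kappa},\qquad\text{so that}\quad\Psi_1(t_0)=\mathrm{id},\quad\Psi_1(t_1)=e^{\varepsilon Lg_\kappa}.
\]

\begin{mypro}\label{track}
Let (H1) hold, and fix the data above and an integer $q\ge2^\kappa$. Let $Y$ consist of at most $M^q$ independent fair signs, including those of \eqref{haar}. Let $X$ solve \eqref{state} with a control that is given by \eqref{control} on $[t_0,t_1)$. Then, for every $p<\infty$ and all large $M$,
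\[
\Big\|\sup_{t_0\le t\le t_1}\big|X(t)-\Psi_1(t)(X(t_0))\big|\Big\|_p\lesssim M^{-1/2}.
\]
\end{mypro}

The proof is in the Appendix.

\begin{proof}[Proof of Theorem \ref{main} (i)]
There is a path in $\mathcal O$ from $x_0$ to $\Gamma$ made of finitely many arcs, say $i_0$. The $i$th arc follows $\varepsilon_ig^{(i)}$ for a time $s_i>0$, where $\varepsilon_i=\pm1$ and $g^{(i)}$ has the form \eqref{generator} with some $\kappa_i\le\kappa$ in place of $\kappa$. On $[(i-1)L/M,iL/M]$ use the construction for $g^{(i)}$, with $\varepsilon=\varepsilon_i$ and $\delta=s_i/(c_{\kappa_i}L)$. Let $Y$ collect all the signs.

Define $\bar X(0)=x_0$, and $\bar X(t)=\Psi_1(t)(\bar X(t_0))$ on each of these intervals. By Lemma \ref{bracket}, $Lg_{\kappa_i}\to s_ig^{(i)}$ as $L\to\infty$, while the other factors of $\Psi_1$ move points by $O(1/L)$. So $\bar X$ approaches the chosen path, up to parametrization, uniformly in $t$, $M$ and $Y$. Fix $L$ so large that $\bar X$ stays in a compact subset of $\mathcal O$ independent of $M$ and $Y$, and ends in $\Gamma$. The end point does not depend on $M$ or $Y$.

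The maps $\Psi_1(t)$ are uniformly Lipschitz. Applying Proposition \ref{track} on each interval gives
\begin{equation}\label{close}
\Big\|\sup_{t\le i_0L/M}|X(t)-\bar X(t)|\Big\|_p\lesssim M^{-1/2}.
\end{equation}
So for large $M$ the target is reached by time $i_0L/M$, without leaving $\mathcal O$, with probability at least $\gamma$. Take for $M$ the largest power of $2$ with $2i_0LM^{2^\kappa-1}\le N$.
\end{proof}

\section{LQ case under limited inside information}

Consider the linear system in $\R^n$ and the cost
\begin{gather}
dX=(AX+Bu)\,dt+\sum_{k=1}^d(C_kX+D_ku)\,dW^k,\qquad X(0)=x_0,\label{lqstate}\\
J(u)=\frac12\,\E\Big[\int_0^T\big(X^\top QX+u^\top Ru\big)\,dt+X(T)^\top GX(T)\Big].\label{lqcost}
\end{gather}
The control takes values in $\R^m$. In the scalar case, $-J$ is the performance functional of \cite{YS}.

\medskip
\textbf{(H3)} All matrices are constant, $Q$ and $R$ are positive definite, and $G$ is positive semidefinite.

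\medskip
\noindent\textbf{Problem (LQ-$N$)}\quad{\it Find the infimum $V(N)$ of $J(u)$ over all $Y$ with $\Inf(Y)\le N$ and all square integrable $\mathbb H$-progressive controls $u$.}

\medskip
The flag of Section 2 becomes
\[
\mathcal R_0=\{0\},\qquad\mathcal R_{j+1}=\sum_{k=1}^d\big(C_k\mathcal R_j+\Ran D_k\big).
\]
These subspaces increase, and $\mathcal R_{n+1}=\mathcal R_n$.

\begin{mythm}\label{lq}
Let (H3) hold. If $x_0\in\mathcal R_\kappa\setminus\mathcal R_{\kappa-1}$, then
\[
V(N)\asymp N^{-1/(2^\kappa-1)},\qquad N\ge1,
\]
and the upper bound is attained with at most $N$ fair signs and uniformly bounded controls. If $x_0\notin\mathcal R_n$, then $\inf_NV(N)>0$.
\end{mythm}

\begin{proof}
\textit{Lower bounds.} Let $x_0\notin\mathcal R_{\kappa-1}$. For $j<\kappa$ let $x^j$ be the orthogonal projection of $x$ on $\mathcal R_j\cap\mathcal R_{j-1}^\perp$, and let $x^\kappa$ be its projection on $\mathcal R_{\kappa-1}^\perp$. Since $\Ran D_k\subset\mathcal R_1$ and $C_k\mathcal R_{j-2}\subset\mathcal R_{j-1}$, the diffusion has the structure required in Proposition \ref{speed}.

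Put $r=1\wedge\frac12|x_0^\kappa|$, and let $\mu>0$ be a lower bound for the eigenvalues of $Q$ and $R$. Given $Y$ and $u$, set $\tau=4J(u)/(\mu r^2)$. We may assume $\tau\le1\wedge T$, since otherwise $J(u)\gtrsim1$. Let $\zeta$ be the minimum of $\tau$ and the first time at which $|X^\kappa-x_0^\kappa|=r$. If this level is not reached by time $\tau$, then $|X|\ge r$ on $[0,\tau]$, and the realized cost is at least $\frac12\mu r^2\tau=2J(u)$. So the level is reached with probability at least $\frac12$.

Moreover $\E\int_0^\tau(|X|^2+|u|^2)\,dt\le2J(u)/\mu\le\tau$. Thus Proposition \ref{speed} applies to the stopped state with a fixed $K$, and
\[
r/2\lesssim\tau^{1/4}+\big(N\tau^{2^\kappa-1}\big)^{1/2^\kappa}.
\]
Hence $J(u)\asymp\tau\gtrsim N^{-1/(2^\kappa-1)}$. If $x_0\notin\mathcal R_n$, take $\kappa=n+1$. Since $C_k\mathcal R_n\subset\mathcal R_n$, part (ii) of the proposition gives $\tau\gtrsim1$.

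\textit{Upper bound.} For bounded $N$ use $u=0$. For large $N$ use Section 4 with $u_0=0$, $\delta=\frac12$, $L=1$ and $\varepsilon=1$. For \eqref{lqstate}, the recursion \eqref{fields} can be solved exactly:
\[
\bar F^j_k(x)=C_kx+\tfrac12D_kv,\qquad g_j=\tfrac12c_j\,C_{k_{j-1}}\cdots C_{k_1}D_{k_0}v .
\]
Indeed, each $g_j$ is constant, so $F^j_k(r)=\bar F_k^{j-1}+\chi(r)C_kg_j$. By the definition of $\mathcal R_\kappa$, the vector $-x_0$ is a sum of finitely many, say $i_0$, vectors of the form $g_j$ with $j\le\kappa$. Run the corresponding constructions one after another on $[0,\tau]$, where $\tau=i_0/M$. The reference path $\bar X$ ends exactly at $0$. It stays in a ball of some radius $r_0$ independent of $M$ and $Y$.

Multiply the coefficients by a smooth cut-off that equals $1$ on a large ball. Then (H1) holds, with $U$ the finite set of values used. Each step of \eqref{fields} involves the previous fields only within a bounded distance. So, if the ball is large enough, the cut-off changes neither $\bar X$ nor the state before
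\[
\zeta=\tau\wedge\inf\{t:|X(t)|=r_0+1\}.
\]
By \eqref{close} with $p=4$, we have $\Pp(\zeta<\tau)\lesssim M^{-2}$ and $\|X(\zeta)\|_4\lesssim M^{-1/2}$.

Set $u=0$ after $\zeta$. Before $\zeta$ the state and the control are bounded, so that period costs $\lesssim1/M$. Afterwards $X(t)=\Phi(t)\Phi(\zeta)^{-1}X(\zeta)$, where $\Phi$ is the fundamental matrix of the uncontrolled equation. The suprema of $|\Phi|$ and $|\Phi^{-1}|$ on $[0,T]$ have all moments. By H\"older's inequality, the second period also costs $\lesssim1/M$. At most $2i_0M^{2^\kappa-1}$ signs are used, which proves the claim.
\end{proof}

In the scalar case we can find the constant. It is attained by Gaussian information of the type considered in \cite{YS}.

\begin{mythm}\label{scalar}
Let (H3) hold with $n=m=d=1$ and $D\ne0$. Then
\[
\lim_{N\to\infty}N\,V(N)=\frac{R\,x_0^2}{4D^2}.
\]
The limit is the same if only $Y=\int_0^{T_0}\varphi\,dW$, with deterministic $\varphi$, is allowed.
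\end{mythm}

\begin{proof}
We may assume $x_0>0$. Fix $\eta\in(0,1)$. With $\Phi(t)=\exp((A-\frac12C^2)t+CW(t))$, the process $\widehat X=X/\Phi$ satisfies
\begin{equation}\label{hat}
d\widehat X=\Phi^{-1}u\,\big[(B-CD+D\rho)\,dt+D\,d\widetilde W\big].
\end{equation}

\textit{Lower bound.} It suffices to consider controls with $J(u)\lesssim1/N$. Let $\zeta$ be the first time at which $\widehat X=\eta x_0$, or $\Phi^{-1}=1+\eta$, or $t=N^{-1/2}$. The second case has probability $o(1)$ as $N\to\infty$. In the third case the realized cost is $\gtrsim N^{-1/2}$, so it also has probability $o(1)$. Hence \eqref{hat} and \eqref{energy} give
\[
(1-\eta)x_0-o(1)\le\E|\widehat X(\zeta)-x_0|\le(1+\eta)|D|\sqrt{2J(u)/R}\,\sqrt{2N}+O\big(\sqrt{J(u)}\big).
\]
Let $N\to\infty$ and then $\eta\to0$.

\textit{Upper bound.} Put $\tau=N^{-2}$ and $a=N/\tau$. Let $\varphi(t)=\sqrt{2a}\,e^{-at}$ on $[0,\tau]$, let $\varphi=0$ on $(\tau,T]$, and choose $\varphi$ on $(T,T_0]$ with $\int_T^{T_0}\varphi^2dt=e^{-2N}$. Then $Y$ has variance $1$, and conditional variance $e^{-2N}$ given $\mathcal F_T$. So $\Inf(Y)=N$. The information drift is $\rho(t)=\varphi(t)\int_t^{T_0}\varphi\,dW/\int_t^{T_0}\varphi^2ds$; see \cite{DO,YS}. On $[0,\tau]$ it is a centred Gaussian process with covariance $2ae^{-a|t-s|}$. Thus $\int_0^\tau\rho^2dt$ has mean $2N$ and variance at most $8N$. By Gaussian hypercontractivity, its fluctuation is $O(\sqrt N)$ in every $L^p$.

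Use $u=-(1+\eta)x_0\Phi\rho/(2DN)$ until the first time $\zeta$ at which $\widehat X\in\{0,2x_0\}$, or $\Phi=1+\eta$, or $t=\tau$. Afterwards use $u=0$. For $t\le\zeta$, \eqref{hat} gives
\[
\widehat X(t)=x_0-\frac{(1+\eta)x_0}{2N}\int_0^t\rho^2ds+e(t),\qquad\Big\|\sup_{t\le\zeta}|e(t)|\Big\|_p\lesssim N^{-1/2}.
\]
So $X(\zeta)=0$ outside an event of probability $O(N^{-4})$, and always $|X|\le4x_0$ on $[0,\zeta]$. The state therefore contributes $O(N^{-2})$ to the cost. The control contributes at most $(1+\eta)^4Rx_0^2/(4D^2N)$.
\end{proof}

\section{Examples}

\begin{Example}
The numerical example of \cite{YS} has $x_0=1$, $D=0.5$, $R=0.5$ and $Q>0$. Theorem \ref{scalar} gives $V(N)\sim1/(2N)$, whatever the other coefficients are. The variable that attains this rate is informative only about a short initial period, unlike the variable $W(T_0)$ used there.
\end{Example}

\begin{Example}
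Consider the chain
\[
dX_1=u\,dW,\qquad dX_{j+1}=X_j\,dW\quad(1\le j<n),\qquad x_0=(0,\dots,0,1),
\]
with weights satisfying (H3). Here $\kappa=n$. The information needed to bring the cost below a small $\epsilon$ is of order $\epsilon^{-1},\epsilon^{-3},\epsilon^{-7},\epsilon^{-15},\epsilon^{-31}$ for $n=1,\dots,5$. With one control and one noise this is the typical case, since $\kappa=n$ for Lebesgue-almost every $(C,D,x_0)$.
\end{Example}

\begin{Example}
In a cube $\mathcal O\subset\R^3$, let $d=1$, $U=[-1,1]$ and $\sigma(x,u)=(u,\cos x_1,\sin x_1)$. Then $\mathcal D_1$ is spanned by $\partial_1$. The distribution $\mathcal D_2$ contains $(0,-\sin x_1,\cos x_1)$ and its bracket with $\partial_1$, so it has rank $3$. Hence $\mathcal T(N)\asymp N^{-1/3}$ for every target whose closure misses the $x_1$-line through $x_0$. Brackets among the fields of one level do not change the exponent.
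\end{Example}

\section{Concluding remarks}

We have found the order of the optimal cost under a bound on inside information in two settings: the LQ problem under (H3), and the nonlinear minimum time problem under (H1) and (H2). In both, the order is determined by a flag built from the diffusion coefficient alone, and level $\kappa$ of the flag carries the exponent $1/(2^\kappa-1)$.

Several questions remain. We have not shown that $N^{1/(2^\kappa-1)}V(N)$ converges outside the scalar case. When $x_0\notin\mathcal R_n$, we have not identified the positive limit of $V(N)$ or the rate at which it is approached. Our lower bounds do not cover singular points of the flag or semidefinite weights $Q$.

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

We prove Proposition \ref{track}. We may assume $p>2$ and $M\ge L$. Since $|\theta_j|\le L$, all derivatives of $\Psi_j(t)$ and its inverse, in $x$ and in the parameters $\theta_i$, are bounded uniformly in $M$.

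\medskip
\noindent(i) \textit{Change of variables.} Put $Z(t)=\Psi_1(t)^{-1}(X(t))$. The $\theta_j$ are $\mathbb H$-adapted, continuous and piecewise linear. It\^o's formula gives
\begin{equation}\label{Z}
dZ=\beta\,dt+\sum_{k=1}^d\big(\Psi_1^*F^0_k(r_0)\big)(Z)\,dW^k-\sum_{j=1}^\kappa\big(\Psi_j^*g_j\big)(Z)\,d\theta_j,\qquad|\beta|\lesssim1 .
\end{equation}
It suffices to prove that
\begin{equation}\label{goal}
\|Z(t)-Z(s)\|_p\lesssim|t-s|^{1/2},\qquad s,t\in[t_0,t_1].
\end{equation}
Kolmogorov's criterion then bounds $\sup_t|Z(t)-Z(t_0)|$ by a multiple of $M^{-1/2}$ in $L^p$, and the maps $\Psi_1(t)$ are uniformly Lipschitz.

Let $\Xi_{s,t}(z)$ be the integral over $[s,t]$ of the last two terms of \eqref{Z}, with $Z$ replaced by a fixed point $z$. The integrands are piecewise smooth in time, so this random vector field is defined pathwise by integration by parts. For $1\le j<\kappa$, \eqref{fields} gives $\Psi_j^*\bar F_k^{j-1}=\Psi_{j+1}^*F_k^j(r_j)$. Hence $\Xi$ is the telescoping sum $\Xi^0+\dots+\Xi^\kappa$, where
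\begin{align*}
\Xi^j_{s,t}&=\sum_k\int_s^t\Psi_{j+1}^*\big(F^j_k(r_j)-\bar F^j_k\big)\,dW^k-\int_s^t\Psi_{j+1}^*g_{j+1}\,d\theta_{j+1},\qquad0\le j<\kappa,\\
\Xi^\kappa_{s,t}&=\sum_k\int_s^t\Psi_\kappa^*\bar F_k^{\kappa-1}\,dW^k .
\end{align*}

\medskip
\noindent(ii) \textit{Cancellation of the large drifts.} We claim that, for every $p<\infty$,
\begin{equation}\label{Xi}
\big\|\,|\Xi_{s,t}|_{C^1}\big\|_p\lesssim|t-s|^{1/2}.
\end{equation}
All the fields are supported in one ball. By Sobolev embedding, it suffices to prove this bound for each derivative of each $\Xi^j_{s,t}$ at a fixed point $z$, uniformly in $z$. For $j=\kappa$ the integrand is deterministic and bounded, so the bound is clear. Let $j<\kappa$.

On one interval $I\in\mathcal P_j$, the integrands of $\Xi^j$ are determined by the signs attached to $I$ and to the coarser intervals containing it. So each is one of at most $2^\kappa$ bounded deterministic functions. Also $|\dot\theta_{j+1}|=h_j^{-1/2}$. This proves the bound when $[s,t]\subset\overline I$. It remains to treat the case where $[s,t)$ is a union of intervals of $\mathcal P_j$.

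On each such $I$, freeze $\Psi_{j+1}$ at the left end point $t_I$. The parameters $\theta_{j+1},\dots,\theta_\kappa$ vary by at most $h_j^{1/2}$ on $I$. By the argument just given, freezing causes an error $O(h_j)$ in $L^p$, and these errors add up to $O(|t-s|)$. The frozen term is $\Psi_{j+1}(t_I)^*\Upsilon_I$, where
\[
\Upsilon_I=\sum_k\int_I\big(F^j_k(r_j)-\bar F^j_k\big)\,dW^k-\varepsilon_Ih_j^{1/2}g_{j+1}.
\]

Let $\mathcal B_j$ be generated by the values of $W$ at the end points of the intervals of $\mathcal P_j$. The coarser Haar coefficients are $\mathcal B_j$-measurable, and so are $\varepsilon_I$ and $\Psi_{j+1}(t_I)$. For deterministic $f$ with $\int_If\,dt=0$, Gaussian projection gives
\[
\E\Big[\int_If\,dW^k\,\Big|\,\mathcal B_j,\xi_I\Big]=\mathbf 1_{\{k=k_j\}}\,\xi_I\,h_j^{-1/2}\int_If(t)\psi(t/h_j)\,dt .
\]
The choice of phase in \eqref{control} is measurable with respect to $\mathcal B_j\vee\sigma(\xi_I)$, and a shift by $\frac12$ changes the sign of $\psi$. Therefore
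\[
\E[\Upsilon_I\mid\mathcal B_j,\xi_I]=\varepsilon_Ih_j^{1/2}\Big(|\xi_I|\int_0^1\psi(r)F^j_{k_j}(r)\,dr-g_{j+1}\Big).
\]
Now $\xi_I$ is independent of $\mathcal B_j$ and $\E|\xi_I|=\sqrt{2/\pi}$. So $\E[\Upsilon_I\mid\mathcal B_j]=0$ by \eqref{fields}.

Given $\mathcal B_j$, the field $\Upsilon_I$ depends only on the Brownian bridge on $I$. Hence the frozen terms, and their derivatives in $z$, are conditionally independent and centred. Each has $L^p$ norm $O(h_j^{1/2})$. Burkholder's inequality bounds their sum by a multiple of $|t-s|^{1/2}$ in $L^p$. This proves \eqref{Xi}.

\medskip
\noindent(iii) \textit{From the field to the solution.} By Lemma \ref{drift} (ii), $(\int_0^T|\rho|^2dt)^{1/2}$ is $O(M^q)$ in every $L^p$. Also $|\dot\theta_j|\le M^q$. Substitute $dW=d\widetilde W+\rho\,dt$ in \eqref{Z}. The BDG and Cauchy--Schwarz inequalities give the crude bound
\begin{equation}\label{crude}
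\|Z(t)-Z(s)\|_{2p}\lesssim M^q|t-s|^{1/2}.
\end{equation}
In particular $\mathfrak m=\sup_{s<t}|t-s|^{-1/2}\|Z(t)-Z(s)\|_p$ is finite.

Fix $s<t$. Let $S_\ell$ be the sum of $\Xi_{s',t'}(Z(s'))$ over the $2^\ell$ equal subintervals $[s',t']$ of $[s,t]$. The fields in \eqref{Z} are uniformly Lipschitz. So the same inequalities, together with \eqref{crude}, give
\[
\|Z(t)-Z(s)-S_\ell\|_p\lesssim|t-s|+M^{2q}2^{-\ell/2}|t-s|^{1/2}.
\]
For $\ell=\ell_*:=4q\log_2M$, the right side is $\lesssim|t-s|^{1/2}$. By \eqref{Xi}, also $\|S_0\|_p\lesssim|t-s|^{1/2}$.

Put $h=2^{-\ell}(t-s)$. The difference $S_\ell-S_{\ell-1}$ is a sum of $2^{\ell-1}$ terms
\[
\Xi_{r,r+h}(Z(r))-\Xi_{r,r+h}(Z(r-h)).
\]
Each is at most $\sqrt h\,\Theta\,|Z(r)-Z(r-h)|$, where $\sqrt h\,\Theta$ is the Lipschitz constant of $\Xi_{r,r+h}$. By \eqref{Xi}, every moment of $\Theta$ is bounded, so $\|\Theta\mathbf 1_{\{\Theta>M^{1/4}\}}\|_{2p}\lesssim M^{-q}$. Split according to whether $\Theta\le M^{1/4}$, and use \eqref{crude} on the complement. Each term then has $L^p$ norm at most $h(M^{1/4}\mathfrak m+c)$, with $c$ independent of $M$.

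Summing over the terms and over $\ell\le\ell_*$, and using $t-s\le L/M$, we obtain
\[
\mathfrak m\le c+\ell_*(L/M)^{1/2}\big(M^{1/4}\mathfrak m+c\big).
\]
Since $\ell_*M^{-1/4}\to0$, it follows that $\mathfrak m\lesssim1$ for large $M$. This is \eqref{goal}.\qed

\end{document}
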